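\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{opt}[theorem]{Optimization Problem}
\numberwithin{equation}{section}

\title{The Multi-Center Weber Problem in Logistic Networks under Congestion:\\ The Price of Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $p$ identical production centers which supply warehouses by a finite fleet of trucks, with queues at all docks. For $p=1$, Lange and Daduna proved that the standard Weber point maximizes throughput, whatever the docks and the fleet. We determine how much of this separation survives for general $p$. A \emph{Weber plan} solves the standard uncapacitated problem with $k\le p$ sites, serves each warehouse from its nearest site, and adds the other $p-k$ centers to the busiest sites. The main results are:
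(i) In every metric space, every plan is matched within a factor $3$ by one of the $p$ Weber plans, simultaneously in transport cost and in all monotone symmetric norms of the centers' outputs.
(ii) The best Weber plan therefore attains one third of the optimal throughput. The constant $3$ is sharp, already on trees.
(iii) If $m$ location vectors must be chosen before docks and fleet are known, the unavoidable worst-case loss lies between $\lfloor p^{1/m}\rfloor$ and $p^{1/m}+2$. Weber plans achieve the upper bound.
\end{abstract}

\noindent\underline{Keywords}: Weber problem, $p$-median, location-allocation, Gordon-Newell network, throughput, majorization, robustness.

\section{Introduction}

Sites for production are chosen long before the fleet is bought and the docks are equipped. They are often chosen with a model which contains distances and demands, but no queues. We ask how much this practice can cost.

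Lange and Daduna \cite{LD} found a setting in which it costs nothing. If trucks circulate between one center and several warehouses, the Weber point is optimal for every fleet size and all service capacities. They name the corresponding $p$-median problem as open.

With several centers a new conflict appears. The plan with the shortest trips may send almost all trucks to one center, and whether this matters depends on the fleet and the docks. It seems that the location model must then contain the queues, or at least capacities. We show that the standard model suffices up to a constant factor, provided that the number of distinct sites is left open. Our contributions are as follows.

\noindent\textbf{(i)} We prove a geometric theorem on standard $k$-medians. After the spare centers are added to the busiest sites, they cover the whole trade-off between distance and load balance within a factor $3$.

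\noindent\textbf{(ii)} We deduce the same factor for the throughput of the congested network, for all numbers of centers, warehouses, docks and trucks. No smaller factor holds on road networks.

\noindent\textbf{(iii)} We determine, up to an additive constant, the loss from fixing $m$ alternative locations in advance. It equals $p$ for $m=1$ and is at most $4$ for $m\ge\log_2p$.

\noindent\underline{Summarizing}: Up to a factor $3$, all tactical and operational data enter the location decision through one integer, the number of sites. This dependence cannot be removed.

\textbf{Structure of the paper.} Section \ref{s:lit} discusses earlier work and Section \ref{s:prob} describes the problem. Section \ref{s:main} contains the model, the theorems and an algorithm. Section \ref{s:disc} presents the extremal examples and some consequences. Known facts are collected in Appendix \ref{a:pre}, and the proofs are in Appendix \ref{a:proofs}.

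\textbf{Conventions:} $z^+=\max(z,0)$ and $0/0=0$. The sum of the $\ell$ largest entries of a vector $b$ is $S_\ell(b)$. Monotonicity is meant in the weak sense.

\section{Literature review}\label{s:lit}

\underline{Location models with congestion} are surveyed in \cite{BK}. Most of them attach an open queue to each facility and solve the resulting nonlinear program for given service parameters, see e.g.\ \cite{BD,CIS}. The closed model used here is that of \cite{LD}. The standard problem with several sites goes back to Cooper \cite{C63}.

\underline{Capacitated median problems} replace queues by a bound on each facility's output \cite{C72}. Constant-factor algorithms which exceed the capacities by a constant factor are given in \cite{CGTS,CR}. The excess is reduced to $1+\varepsilon$ in \cite{BRU,DL}. With the bounds \eqref{e:bounds} below, these algorithms yield some constant factor for our throughput problem once its parameters are given. They use the capacities as input, control only the largest output, and need not allocate to nearest sites.

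Moving the facilities of a given solution onto the sites of an uncapacitated one is a familiar device in this area, see e.g.\ \cite{ABMMW}. The triangle inequality in Lemma \ref{l:cheap} is of this kind. The device shows that good plans exist on those sites, but these plans inherit their allocation from the unknown optimum. Our plans are determined by the uncapacitated solutions alone.

\underline{Simultaneous optimization} of all symmetric norms by approximate majorization was developed by Goel and Meyerson \cite{GM}. Gupta, Moondra and Singh \cite{GMS} study short lists of solutions which contain a good one for each objective in a class. We borrow both viewpoints.

\underline{Order properties of closed networks} are classical. Throughput is increasing and concave in the population \cite{SY}, and it improves when the loads of identical stations are balanced \cite{YK}. For bounds like \eqref{e:bounds} see \cite{LZGS}. We claim no novelty for the properties in Proposition \ref{p:T}.

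\underline{Separation of strategic and operational planning} can produce poor locations, as Salhi and Rand \cite{SR} demonstrated for routing. Our results give worst-case values of this loss for congestion.

\section{Problem description and classification}\label{s:prob}

\underline{Problem setting.} Warehouses with known positions and demands are supplied by $p$ identical centers. A truck is loaded at a center, drives to a warehouse, is unloaded, and drives to a center again. It waits whenever all docks of a station are busy. Several centers may be built on one site, which then is a larger plant.

\underline{The optimization problem} is to locate the centers and to allocate the demand so that a given fleet delivers as much as possible, in the proportions of the demands. It is a location-allocation problem whose objective is not a sum over the facilities, because all queues draw on the same trucks.

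\begin{exa}
Let $p=2$. Two warehouses at distance $1000$ have demands $1$ and $0.001$. Each center has one dock of rate $1$, and unloading times are negligible. The standard solution puts one center at each warehouse. Its throughput is about $1$ for every fleet size. If both centers stand at the large warehouse, the throughput with $1,2,3,4$ trucks is about $0.33$, $0.63$, $0.89$, $1.11$, and it tends to $2$. So the better location depends on the fleet.
\end{exa}

\section{Model and main results}\label{s:main}

\subsection{Details of problem statement}

\underline{Plans.} The warehouses $a_1,\dots,a_J$ and the set $\mathcal X$ of admissible sites lie in a metric space with distance $d$. The main cases are the plane and a finite set of nodes of a road network. Warehouse $j$ has demand $D_j>0$, and $D=\sum_jD_j$.

A \emph{plan} $P=(x,f)$ consists of locations $x\in\mathcal X^p$ and amounts $f_{ij}\ge0$ with $\sum_if_{ij}=D_j$. Its \emph{transport cost} and its \emph{outputs} are
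\[
W(P)=\sum_{i,j}f_{ij}\,d(x_i,a_j),\qquad b_i(P)=\sum_jf_{ij},\quad i=1,\dots,p.
\]

\underline{Operating parameters.} There are $N\ge1$ trucks of unit speed. Each center has $s$ docks with exponential loading times of rate $\mu$. Warehouse $j$ has $s_j$ docks with exponential unloading times of rate $\mu_j$. Queues are FCFS, and roads are infinite server stations. As in \cite{LD}, dispatching is modeled by random routing. A truck loaded at center $i$ goes to warehouse $j$ with probability $f_{ij}/b_i$. A truck unloaded at $j$ goes to center $i$ with probability $f_{ij}/D_j$. Let $TH(N;P)$ be the stationary number of deliveries per time unit, given by \eqref{e:TH} below.

\begin{opt}
Determine $TH^*(N)=\sup_PTH(N;P)$ and a plan which attains or approaches it.
\end{opt}

\underline{The standard problem} with $k$ sites is
\begin{equation}\label{e:weber}
W_k=\min_{y\in\mathcal X^k}\ \sum_jD_j\min_{l\le k}d(y_l,a_j).
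\end{equation}
We assume that the minimum is attained, as it is in both main cases.

\begin{defi}\label{d:weber}
For $1\le k\le p$ the \emph{Weber plan} $P_k$ is built as follows, with ties broken arbitrarily.
\begin{enumerate}
\item Solve \eqref{e:weber} and assign each warehouse to a nearest site. Let $B_l$ be the total demand of the \emph{district} assigned to site $l$.
\item Put one center on each site. Add the other $p-k$ centers one at a time, each to a site with maximal $B_l/n_l$, where $n_l$ is its current number of centers.
\item The centers of a site supply each warehouse of its district in equal shares.
\end{enumerate}
\end{defi}

The sites, the districts and the numbers $n_l$ depend only on $p$, $k$, the distances and the proportions $D_j/D$.

\begin{defi}
A plan $P'$ \emph{$(\gamma,C)$-dominates} a plan $P$ if
\[
W(P')\le\gamma\,W(P)\qquad\text{and}\qquad S_\ell(b(P'))\le C\,S_\ell(b(P)),\quad \ell=1,\dots,p.
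\]
\end{defi}

The second condition implies $\|b(P')\|\le C\|b(P)\|$ for every monotone symmetric norm.

\subsection{Main results and detailed analysis}

The first theorem is purely geometric.

\begin{theorem}\label{t:dom}
\textbf{(a)} Every plan $P$ is $(3,3)$-dominated by a Weber plan $P_k$, where $k$ is at most the number of distinct sites of $P$.

\noindent\textbf{(b)} For every $m\ge1$ there is a set $K\subseteq\{1,\dots,p\}$ with $|K|\le m$, depending only on $p$ and $m$, such that every plan is $(3,\,p^{1/m}+2)$-dominated by some $P_k$ with $k\in K$.
\end{theorem}

\begin{theorem}\label{t:three}
For all operating parameters,
\[
\max_{1\le k\le p}TH(N;P_k)\ \ge\ \frac{TH^*(N)}{3}.
\]
The constant $3$ cannot be lowered, even on tree networks with single docks. In the Euclidean plane it cannot be lowered below $2$.
\end{theorem}

Now suppose that a planner knows the warehouses and their demands, and must commit to a list $\mathcal L$ of at most $m$ location vectors. Then the operating parameters are revealed. The planner picks a vector from the list and optimizes the allocation. The \emph{price of separation} is
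\[
\Pi(p,m)=\sup_{\text{geography}}\ \inf_{|\mathcal L|\le m}\ \sup_{\text{parameters}}\
\frac{TH^*(N)}{\max_{x\in\mathcal L}\max_fTH(N;(x,f))}.
\]
Here a geography consists of the metric space, the admissible sites, the warehouses and their demands. The theorem of Lange and Daduna corresponds to $\Pi(1,1)=1$.

\begin{theorem}\label{t:price}
We have $\Pi(p,1)=p$, and for all $p,m\ge1$
\[
\lfloor p^{1/m}\rfloor\ \le\ \Pi(p,m)\ \le\ p^{1/m}+2 .
\]
The upper bounds are achieved by Weber plans, without reallocation. The lower bound holds in the plane, even if the fleet size is the only unknown parameter.
\end{theorem}

\begin{rem}
\textbf{(i)} A list may be computed with any model, however detailed. In the worst case it still improves on the guarantee of the Weber plans by less than an additive $3$. A bounded loss requires a list of length of order $\log p$.

\textbf{(ii)} The idea behind Theorem \ref{t:dom} is this. If $P_k$ is much less balanced than $P$, then $P$ devotes many centers to the overloaded districts of $P_k$. These centers can be moved to the sites of those districts at total cost at most $W(P)+W_k$. There are enough of them to form two batches. Moving one batch leaves at most $k-1$ sites, and moving the other leaves at most $k$. The second solution costs at least $W_k$, so the first costs at most $3W(P)$.
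\end{rem}

\subsection{Analysis of the model as a Gordon-Newell network}

The numbers $b_i$ for centers, $D_j$ for warehouses and $f_{ij}$ for roads solve the traffic equations. By the multinomial theorem, all roads combine into one infinite server station, which we index by $0$ (compare \cite{LD}). The loads of the stations are
\[
w(P)=\Big(2W(P);\ \frac{b_1}{\mu},\dots,\frac{b_p}{\mu};\ \frac{D_1}{\mu_1},\dots,\frac{D_J}{\mu_J}\Big).
\]
Let $s_v$ be the number of servers at station $v$, with $s_0=\infty$. For any load vector $w$ with positive warehouse loads put
\[
G(N;w)=\sum_{\sum_vn_v=N}\ \prod_v\prod_{l=1}^{n_v}\frac{w_v}{\min(l,s_v)},\qquad
T_N(w)=\frac{G(N;w)}{G(N-1;w)},
\]
and write $T_N(P)=T_N(w(P))$. Warehouse $j$ receives $D_j/T_N(P)$ loads per time unit, so
\begin{equation}\label{e:TH}
TH(N;P)=D/T_N(P).
\end{equation}
All demands are met if and only if $T_N(P)\le1$. If the routing is reducible, we define $TH$ by \eqref{e:TH}. This is the limit for the irreducible allocations $(1-\eta)f_{ij}+\eta D_j/p$ as $\eta\downarrow0$; see also Section \ref{s:ass}.

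\begin{prop}\label{p:T}
\textbf{(a)} $T_N$ is homogeneous of degree one, increasing in every load, and Schur-convex in the loads of the centers.

\noindent\textbf{(b)} With $\Sigma(w)=\frac1N\sum_vw_v$ and $U(w)=\max_vw_v/s_v$,
\begin{equation}\label{e:bounds}
\underline T_N(w):=\max\{\Sigma(w),U(w)\}\ \le\ T_N(w)\ \le\ \Sigma(w)+U(w).
\end{equation}

\noindent\textbf{(c)} Let $\gamma\ge1$. Replacing $w_0$ by $\gamma w_0$ and $N$ by an integer $N'\ge\gamma N$ does not increase $T_N(w)$.

\noindent\textbf{(d)} If all stations $v\ne0$ have one server and fixed loads, and $w_0=N$, then $\limsup_{N\to\infty}T_N(w)\le\max\{1,\max_{v\ne0}w_v\}$.
\end{prop}

\subsection{Determining the numbers of sites and trucks}

\begin{alg}\label{alg}
\underline{Strategic step}: Compute $P_1,\dots,P_p$.
\underline{Tactical step}: When the operating parameters are known, evaluate each $T_N(P_k)$ by Buzen's convolution algorithm \cite{Bu} and select the smallest.
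\end{alg}

Problem \eqref{e:weber} is NP-hard, but approximate solutions suffice. One can also trade balance against distance.

\begin{prop}\label{p:approx}
Let the Weber plans be built from solutions of \eqref{e:weber} of cost at most $\alpha W_k$, where $\alpha\ge1$. Then every plan is $(\gamma,C)$-dominated by one of them, in each of the cases
\[
\textbf{(a)}\ \ \alpha<2,\ \ C=3,\ \ \gamma=\frac{3\alpha}{2-\alpha};\qquad
\textbf{(b)}\ \ C>2\alpha,\ \ \gamma=\frac{\alpha(C+2)}{C-2\alpha}.
\]
In both cases Algorithm \ref{alg} loses at most the factor $\max(\gamma,C)$.
\end{prop}

In the plane, with integer demands of polynomial size, the approximation scheme of \cite{ARR} thus gives the factor $3+\varepsilon$ in time polynomial in the input size and $N$. On any finite network, \textbf{(b)} with $C=3\alpha+\frac23$ gives the factor $3\alpha+\frac23$.

\begin{cor}\label{c:fleet}
Suppose that some plan meets all demands with $N$ trucks, and let $C>2$. If the loading rate is raised to $C\mu$, then some Weber plan meets all demands with $\lceil N\frac{C+2}{C-2}\rceil$ trucks.
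\end{cor}

\subsection{Discussion of the modeling assumptions}\label{s:ass}

\underline{Random routing} need not be imposed on the competing plan. Consider any dispatching rule with long-run trip rates which delivers at the rates $D_j/T$. Multiplied by $T$, its loaded trips and its empty trips form two allocations with the same outputs. Let $P$ be the cheaper one. On average at most $s_v$ docks of station $v$ are busy, and at most $N$ trucks are driving or in service. Hence $T\ge\underline T_N(w(P))$, also for state-dependent rules and dedicated trucks. A Weber plan with random routing comes within a constant of this bound.

\begin{cor}\label{c:any}
For every plan $P$ there is a Weber plan with $T_N(P_k)\le6\,\underline T_N(w(P))$ for all operating parameters.
\end{cor}

\underline{A common fleet} is not needed to operate $P_k$. Let $K_l$ be the stationary number of trucks in district $l$. By \eqref{e:split} and Jensen's inequality, a private fleet of $\lceil EK_l\rceil$ trucks delivers at least as much there. This takes at most $N+k-1$ trucks in total.

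\underline{Exponential travel times} are not needed, because infinite server stations are insensitive, as explained in \cite{LD}.

\underline{Identical centers} and the possibility of placing several on one site are used throughout.

\section{Examples and discussion}\label{s:disc}

\subsection{Extremal examples}

The claims in these two examples are verified in the proof of Theorem \ref{t:three}.

\begin{exa}[A tree]\label{x:tree}
Fix integers $g,n\ge1$ and $0<\eta<\frac12$. A root with demand $3$ is joined to $g$ hubs by edges of length $2$. Each hub is the middle of a star with two short legs of length $1$ and $n$ long legs of length $2$. Every leaf has demand $1$. On every long leg there is a small warehouse with demand $1/n$ at distance $1-\eta$ from the hub. The admissible sites are the root, the hubs and the leaves, and $p=g(n+2)+1$.

Let $P$ have a center at the root and at every leaf. Each center supplies one unit at its own site. Each small warehouse is supplied from the leaf of its leg. The remaining two units of the root come in equal parts from the long leaves of the first star. Then
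\[
W(P)=g(1+\eta)+8,\qquad\max_ib_i(P)\le1+3/n .
\]
Every Weber plan has an output of at least $3$ or a transport cost of at least $g(3-\eta)$.
\end{exa}

\begin{exa}[The plane]\label{x:line}
Let $p>n$ be odd. Place $p+1$ warehouses of demand $1$ on a line, at the points $3i$ and $3i+1$ for $0\le i\le(p-1)/2$. In the plan $P$, the first $n+1$ warehouses share $n$ centers at the origin, and every other warehouse has its own center. Then $\max_ib_i(P)=1+1/n$, and $W(P)$ does not depend on $p$. Every Weber plan has an output of $2$ or a transport cost of at least $(p+1)/2$. So for $C<2$, $(\gamma,C)$-domination by Weber plans fails for every fixed $\gamma$.
\end{exa}

\subsection{Sensitivity analysis and robustness}

Theorem \ref{t:dom} does not depend on the queueing model. Let $\Phi(W,b)$ be any cost which is increasing in all arguments and Schur-convex in $b$. The Weber plan which dominates $P$ satisfies
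\[
\Phi\big(W(P_k)/3,\ b(P_k)/3\big)\le\Phi\big(W(P),b(P)\big),
\]
with the same $k$ for all such $\Phi$. This covers open models with cost $W+\sum_iL(b_i)$ for increasing convex $L$, such as the mean queue length in $M/G/1$. It also covers a uniform capacity bound. For that case Proposition \ref{p:approx}(b) turns any $\alpha$-approximation for the uncapacitated problem into an $(\alpha+\varepsilon)$-approximation which exceeds the capacity by a factor $O(\alpha^2/\varepsilon)$, for $\varepsilon\le1$.

\subsection{Managerial insights}

\textbf{(1)} A standard location model protects against large losses if it is run for several numbers of sites. Running it only with as many sites as there are centers can lose the factor $p$.

\noindent\textbf{(2)} The guarantee is reached with nearest-site allocation. It therefore does not rely on directing customers to a more distant site.

\noindent\textbf{(3)} The list should be densest near $k=p$. In the proof of Theorem \ref{t:dom}(b), the number of spare centers grows geometrically along the list.

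\section{Conclusion and directions of further research}

For several centers, location and operation do not separate exactly, and one location fixed in advance can lose the factor $p$. If the number of sites is left open, the standard Weber problem loses a factor of exactly $3$ in the worst case. Two questions remain. We do not know the best constant for the Euclidean plane, which lies between $2$ and $3$. We also do not know an analogue of Theorem \ref{t:dom} for centers of different sizes.

\appendix
\section{Appendix}

\subsection{Prerequisites from queueing network theory and majorization}\label{a:pre}

The stationary queue lengths $X_v$ have probabilities proportional to the summands of $G(N;w)$ \cite{GN}. Write $E_N$ for the expectation with $N$ trucks. Shifting the index $n_v$ gives
\begin{equation}\label{e:mva}
E_N\min(X_v,s_v)=\frac{w_v}{T_N},\qquad
E_NX_v=\frac{w_v}{T_N}\,E_{N-1}\frac{X_v+1}{\min(X_v+1,s_v)} .
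\end{equation}

For a set $A$ of stations with positive total load, let $G_A$ be its normalization constant. Put $\theta_A(n)=G_A(n-1)/G_A(n)$ and $\theta_A(0)=0$. If all service rates are increasing and concave in the local queue length, as they are here, then $\theta_A$ is increasing and concave \cite{SY}.

Let $B$ be the complement of $A$, also with positive load, and let $K$ be the number of trucks in $A$. Since $\Pr(K=n)=G_A(n)G_B(N-n)/G(N;w)$,
\begin{equation}\label{e:split}
\frac1{T_N}=E\,\theta_A(K)=E\,\theta_B(N-K),\qquad
\frac{\Pr(K=n+1)}{\Pr(K=n)}=\frac{\theta_B(N-n)}{\theta_A(n+1)} .
\end{equation}
If all these ratios increase, then $K$ increases stochastically.

A symmetric function on $[0,\infty)^p$ is Schur-convex if it does not decrease when two arguments are moved apart with their sum fixed. If $\Phi$ is increasing and Schur-convex, and $S_\ell(b')\le S_\ell(b)$ for all $\ell$, then $\Phi(b')\le\Phi(b)$ \cite[3.A.8]{MOA}.

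\subsection{Proofs}\label{a:proofs}

Fix a plan $P=(x,f)$ with transport cost $W$ and outputs $b$, and a constant $C\ge2$. Consider a Weber plan $P_k$, possibly built from an approximate solution of \eqref{e:weber}. Denote its transport cost by $V_k$ and its outputs by $b'$, and put
\[
q=p-k+1 .
\]
We say that $k$ \emph{fails} if $S_\ell(b')>C\,S_\ell(b)$ for some $\ell$.

For a nonempty set $H$ of sites of $P_k$, let $m_i$ be the amount which center $i$ of $P$ ships to the districts of $H$. Put
\[
\sigma(H)=\sum_{i=1}^p\frac{m_i}{b_i}\ \le\ p .
\]
This counts, fractionally, the centers which $P$ devotes to these districts.

\begin{lem}\label{l:count}
If $k$ fails, there are a set $H$ of $h\ge1$ sites of $P_k$ and a number $y>\max(q,h)$ such that $\sigma(H)>(C-1)y+h$.
\end{lem}

\begin{proof}
Take $\ell$ with $S_\ell(b')>CS_\ell(b)$, and let $t$ be the $\ell$th largest entry of $b$. Then $t>0$, since otherwise $S_\ell(b)=D\ge S_\ell(b')$. With $\Delta=\sum_i(b_i-t)^+=S_\ell(b)-\ell t$ we have
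\begin{equation}\label{e:excess}
\sum_i(b'_i-Ct)^+\ \ge\ S_\ell(b')-\ell Ct\ >\ C\Delta\ \ge\ 0 .
\end{equation}
In particular some output of $P_k$ exceeds $Ct$. So $H=\{l:B_l>Ct\}$ is nonempty. Put $y=\sum_{l\in H}B_l/(Ct)$. Then $y>h$.

The maximum of $B_l/n_l$ decreases during step 2 of Definition \ref{d:weber} and ends above $Ct$. Hence every spare center went to a site of $H$, and finally $n_l-1<B_l/(Ct)$ for all $l\in H$. At a site with maximal output we even have $n_l<B_l/(Ct)$. Summation over $H$ gives $q=(p-k)+1<y$.

The left side of \eqref{e:excess} equals $\sum_l(B_l-n_lCt)^+$, which is at most $Ct(y-h)$. Thus $\Delta<t(y-h)$. Since $m_i\le b_i$, we have $t\,m_i/b_i\ge m_i-(b_i-t)^+$ for every $i$. Moreover $\sum_im_i=Cty$. Therefore
\[
t\,\sigma(H)\ \ge\ Cty-\Delta\ >\ t\big((C-1)y+h\big).\qedhere
\]
\end{proof}

Given $H$, choose for each center $i$ of $P$ a nearest site $\tau(i)\in H$, at distance $\delta_i$. For a set $I$ of centers define its \emph{cost} and its \emph{gain} by
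\[
c(I)=\sum_{i\in I}b_i\delta_i,\qquad e(I)=|I|-|\tau(I)| .
\]
Move each $i\in I$ to $\tau(i)$ and keep the allocation. This leaves at most $p-e(I)$ distinct sites and raises the transport cost by at most $c(I)$. Hence
\begin{equation}\label{e:move}
W_{p-r}\le W+c(I)\qquad\text{for all integers }0\le r\le e(I).
\end{equation}

\begin{lem}\label{l:cheap}
For every integer $n$ with $1\le n\le\sigma(H)$ there is a set $I$ of $n$ centers with $c(I)\le\frac{n}{\sigma(H)}(W+V_k)$.
\end{lem}

\begin{proof}
If warehouse $j$ belongs to the district of a site $y_l$ in $H$, then $\delta_i\le d(x_i,a_j)+d(a_j,y_l)$. Multiply by $f_{ij}$ and sum over all $i$ and all such $j$. This gives $\sum_im_i\delta_i\le W+V_k$.

The numbers $z_i=\frac{n}{\sigma(H)}\frac{m_i}{b_i}$ lie in $[0,1]$ and have sum $n$. So the sum of the $n$ smallest values $b_i\delta_i$ is at most $\sum_iz_ib_i\delta_i=\frac{n}{\sigma(H)}\sum_im_i\delta_i$.
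\end{proof}

\begin{lem}\label{l:two}
Let $C=\beta+2$ with real $\beta\ge1$. If $k$ fails, then $\beta q<p$ and
\[
W_{p-\lfloor\beta q\rfloor}+W_k\ \le\ 3W+V_k .
\]
\end{lem}

\begin{proof}
Take $H$ from Lemma \ref{l:count} and put $r=\lfloor\beta q\rfloor$. Then
\[
p\ \ge\ \sigma(H)\ >\ (\beta+1)q+h\ \ge\ r+q+h .
\]
This shows $\beta q<p$. By Lemma \ref{l:cheap} there is a set $I$ of $r+q+h$ centers with $c(I)\le W+V_k$. Its gain is at least $r+q$.

List the elements of $I$ so that those with the same target $\tau(i)$ are consecutive. The gain of an initial segment grows by $0$ or $1$ with each element. So some initial segment $I_1$ has gain exactly $r$. Let $I_2=I\setminus I_1$. The two parts have at most one target in common, and therefore
\[
e(I_2)\ \ge\ e(I)-e(I_1)-1\ \ge\ q-1=p-k .
\]
By \eqref{e:move}, $W_{p-r}\le W+c(I_1)$ and $W_k\le W+c(I_2)$. Add these inequalities.
\end{proof}

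\begin{proof}[Proof of Theorem \ref{t:dom}]
Here $V_k=W_k$. By Lemma \ref{l:two},
\begin{equation}\label{e:step}
k\text{ fails for }C=\beta+2\quad\Longrightarrow\quad\beta q<p\ \text{ and }\ W_{p-\lfloor\beta q\rfloor}\le3W .
\end{equation}

\textbf{(a)} Take $\beta=1$. Then \eqref{e:step} says that a failing $k$ satisfies $k\ge2$ and $W_{k-1}\le3W$. Start with the number $k$ of distinct sites of $P$, for which $W_k\le W$. Lower $k$ by one as long as it fails. We stop at an index which does not fail and has $W_k\le3W$.

\textbf{(b)} Take $\beta=p^{1/m}$. Put $q_0=1$, and define $q_{i+1}=\lfloor\beta q_i\rfloor+1$ as long as $\beta q_i<p$. Then $\beta^i\le q_i\le p$. Since $\beta^m=p$, the sequence has at most $m$ terms. Let $K$ consist of the numbers $k_i=p+1-q_i$. We have $W_{k_0}=W_p\le W$. If $k_i$ fails, then by \eqref{e:step} the index $k_{i+1}$ is defined and $W_{k_{i+1}}\le3W$. So some $k_i$ does not fail, and the first such index gives the required plan.
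\end{proof}

\begin{proof}[Proof of Proposition \ref{p:T}]
\textbf{(a)} Homogeneity is clear. By continuity we may assume that all loads are positive. Suppose that the loads in a set $A$ change so that $\theta_A$ decreases pointwise. By \eqref{e:split}, $K$ increases stochastically, so $E\,\theta_B(N-K)$ decreases and $T_N$ increases. For $A=\{v\}$ we have $\theta_A(n)=\min(n,s_v)/w_v$, which proves monotonicity.

Now let $A$ consist of two centers with loads $u,u'$ of fixed sum. Let $X$ be the number of trucks at the first, given that $A$ holds $n$ trucks. By \eqref{e:mva},
\[
(u+u')\,\theta_A(n)=E\big[\min(X,s)+\min(n-X,s)\big].
\]
The expression in brackets is a decreasing function of $Z=|X-n/2|$. The probability of $Z=z$ is proportional to $\kappa(z)\cosh(\lambda z)$, where $\lambda=|\log(u/u')|$ and $\kappa$ does not depend on the loads. For $\lambda'>\lambda$ the ratio $\cosh(\lambda'z)/\cosh(\lambda z)$ increases in $z\ge0$. So moving the loads apart increases $Z$ stochastically and decreases $\theta_A(n)$. This proves Schur-convexity.

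\textbf{(b)} The first identity in \eqref{e:mva} gives $w_v/T_N\le s_v$ and $\sum_vw_v/T_N\le N$. In the second identity, use $(l+1)/\min(l+1,s_v)\le1+l/s_v$ and sum over $v$. This gives $NT_N\le\sum_vw_v+(N-1)U(w)$.

\textbf{(c)} By continuity assume $w_0>0$, and take $B=\{0\}$ in \eqref{e:split}. Since $(N'-n)/(\gamma w_0)\ge(N-n)/w_0$, the number $K$ increases stochastically. Hence $E\,\theta_A(K)$ increases.

\textbf{(d)} Since $G(n-1;w)/G(n;w)$ increases in $n$, a single server station satisfies
\[
\Pr(X_v\ge l)=w_v^l\,G(N-l;w)/G(N;w)\le(w_v/T_N)^l,\qquad l\le N.
\]
If $T_N\ge T>\max\{1,\max_{v\ne0}w_v\}$, it follows that $N=\sum_vE_NX_v\le N/T+\sum_{v\ne0}w_v/(T-w_v)$. For fixed $T$ this is impossible when $N$ is large.
\end{proof}

Part (a) and the majorization result of Appendix \ref{a:pre} give
\begin{equation}\label{e:transfer}
P'\ (\gamma,C)\text{-dominates }P\quad\Longrightarrow\quad T_N(P')\le\max(\gamma,C,1)\,T_N(P).
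\end{equation}

\begin{proof}[Proof of Theorem \ref{t:three}]
The inequality follows from Theorem \ref{t:dom}(a) and \eqref{e:transfer}. For sharpness we first verify the examples.

\emph{Example \ref{x:tree}.} Suppose that a set of sites contains $n+2-e$ sites of a given star. We claim that the warehouses of this star cost at least
\begin{equation}\label{e:star}
1+\eta+(2-2\eta)e .
\end{equation}
Equality holds in exactly two cases: the sites are the leaves ($e=0$), or they are the hub and the long leaves ($e=1$).

If the hub is not a site, then $e\ge0$ leaves are not sites. Each of them costs at least $2$, and the small warehouses cost at least $1+\eta$. This exceeds \eqref{e:star} unless $e=0$. If the hub is a site, then $e+1$ leaves are not sites. They cost at least $\max(e+1,2e)$, and the small warehouses cost $1-\eta$. This exceeds \eqref{e:star} for $e\in\{-1,0\}$ and for $e\ge2$. For $e=1$, equality requires that the two leaves are the short ones. The claim follows.

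Omitting the root from the sites costs at least $6>2-2\eta$. Summing over the stars, we obtain for $0\le r\le g$
\[
W_{p-r}=g(1+\eta)+(2-2\eta)r .
\]
Every optimal solution contains the root and has exactly $r$ stars with $e=1$. The root and these $r$ hubs have districts of demand $3$, and there are only $r$ spare centers. So $P_{p-r}$ has an output of $3$. For $r>g$ we have $W_{p-r}\ge W_{p-g}=g(3-\eta)$.

\emph{Example \ref{x:line}.} A district of $l\ge1$ warehouses costs at least its diameter, hence at least $l-1$. Equality is possible only for a single warehouse and for a pair at distance $1$. So $W_k\ge q=p+1-k$. If $q\le(p+1)/2$, then equality holds, and exactly $q$ districts are pairs. There are only $q-1$ spare centers, so some output equals $2$.

\emph{Throughput.} In either example take single docks, $\mu=1$ and $\mu_j=3$. Multiply all distances by $N/(2W(P))$, which does not change the Weber plans. By Proposition \ref{p:T}(d), $\limsup_NT_N(P)\le1+3/n$. By \eqref{e:bounds},
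\[
T_N(P_k)\ \ge\ \max\Big\{\max_ib_i(P_k),\ \frac{W(P_k)}{W(P)}\Big\}.
\]
On the tree this is at least $g(3-\eta)/(g(1+\eta)+8)$ for every $k$. Let $g,n\to\infty$ and $\eta\to0$ to obtain the constant $3$. In the plane it is at least $2$ for every $k$, once $p$ is large in terms of $n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:price}]
The bound $p^{1/m}+2$ follows from Theorem \ref{t:dom}(b) and \eqref{e:transfer}. Every plan has $p\,S_1(b)\ge D$, so it is $(1,p)$-dominated by $P_p$. Hence $\Pi(p,1)\le p$.

For the lower bound let $\beta=\lfloor p^{1/m}\rfloor$. We may assume $\beta\ge2$. Let $L$ be a large integer and $R=L^{2p+1}$. Place warehouses $0,\dots,p-1$ in the plane at $a_j=(jR,0)$, with
\[
D_0=1,\qquad D_j=L^{2j+1}/R\le L^{-2}\quad(j\ge1).
\]
All stations have single docks, with $\mu=1$ and $\mu_j=p$. In \emph{scenario} $q\in\{1,\dots,p\}$ the fleet size is $N=L^{2q}$. All limits refer to $L\to\infty$.

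In scenario $q$, put one center at each warehouse $j\ge q$ to supply it. Let $q$ centers at $a_0$ share the other warehouses equally. This plan has $W=\sum_{j<q}jL^{2j+1}=o(N)$. By \eqref{e:bounds} it has $T_N\le1/q+o(1)$.

Now take any location vector $x$ with any allocation, and let $T$ be its value of $T_N$ in scenario $q$. By \eqref{e:bounds}, all its outputs are at most $T$ and its transport cost satisfies $2W\le NT$. The open discs of radius $R/2$ around the warehouses are disjoint. Let $r(x)$ be the number of centers in the disc around $a_0$.

If $r(x)>q$, then the disc of some warehouse $j\ge q$ contains no center. So $2W\ge D_jR\ge LN$, and $T\ge L$.

In any case, the centers outside the disc around $a_0$ supply at most $2W/R\le T/L$ to warehouse $0$. So $1\le T(r(x)+1/L)$. If $r(x)\le q/\beta$, this gives $T\ge\beta/q-o(1)$.

Thus $x$ loses at least the factor $\beta-o(1)$ in scenario $q$, uniformly in $x$, unless $q/\beta<r(x)\le q$. For $q=1,\beta,\dots,\beta^m$ these $m+1$ intervals are disjoint. Any list of $m$ vectors misses one of them. Hence $\Pi(p,m)\ge\beta$.
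\end{proof}

\begin{proof}[Proof of Proposition \ref{p:approx}]
We have $V_p\le\alpha W\le\gamma W$. It suffices to show that a failing $k$ with $V_k\le\gamma W$ satisfies $k\ge2$ and $V_{k-1}\le\gamma W$. The statement on Algorithm \ref{alg} then follows from \eqref{e:transfer}.

\textbf{(a)} Apply Lemma \ref{l:two} with $\beta=1$, and use $W_k\ge V_k/\alpha$. This gives $k\ge2$ and
\[
V_{k-1}\le\alpha W_{k-1}\le3\alpha W+(\alpha-1)V_k\le\gamma W .
\]

\textbf{(b)} Put $\varepsilon=2/C<1$. Lemma \ref{l:count} gives
\[
\varepsilon\,\sigma(H)>y+(1-\varepsilon)y+\varepsilon h>q+h .
\]
In particular $q<p$, so $k\ge2$. By Lemma \ref{l:cheap} there is a set of $q+h$ centers with cost at most $\varepsilon(W+V_k)$. Its gain is at least $q$. By \eqref{e:move},
\[
V_{k-1}\le\alpha W_{p-q}\le\alpha(1+\varepsilon+\varepsilon\gamma)W=\gamma W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c:fleet} and \ref{c:any}]
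Let $T_N(P)\le1$ and $\gamma=(C+2)/(C-2)$. By Proposition \ref{p:approx}(b), some $P_k$ $(\gamma,C)$-dominates $P$. At the loading rate $C\mu$, its center loads satisfy $S_\ell(b'/(C\mu))\le S_\ell(b/\mu)$ for all $\ell$. Its road load is at most $\gamma$ times that of $P$. Corollary \ref{c:fleet} now follows from Proposition \ref{p:T}(a) and (c).

If $P_k$ $(3,3)$-dominates $P$, then $\Sigma(w(P_k))\le3\Sigma(w(P))$ and $U(w(P_k))\le3U(w(P))$. Corollary \ref{c:any} follows from \eqref{e:bounds}.
\end{proof}

\end{document}
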